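# How Much Can a Q-Learner Be Exploited? Reservation Payoffs in Repeated Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Q-learner revises its estimate of an action only when it plays that action, and it rarely plays actions with low estimates. An opponent who knows this can manipulate it. Earlier work computes the opponent's gain numerically, by dynamic programming. We determine it explicitly for softmax Q-learning in generic two-player matrix games, at low temperature and over long but subexponential horizons. Each action of the learner has a reservation payoff. The opponent can make the learner play a chosen action almost always by paying its reservation payoff on average, and no strategy does better. For a learner with optimistic initial estimates there are three regimes. As the step size grows, the reservation payoff falls from the lowest payoff at which the action is a best response, to the mixed maximin value, to the pure maximin value.

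## 1. Introduction

A learning algorithm responds predictably to its experience, and an opponent can choose what that experience will be. For no-regret learners the consequences are well studied. In generic games the opponent can obtain its Stackelberg payoff, which is the most it can get by committing to a mixed action. Against learners that follow cumulative payoffs it can sometimes obtain more, by first building a favorable history and then changing its behavior (Braverman et al., 2018; Deng et al., 2019). Computing a near-optimal strategy against multiplicative weights is NP-hard (Assos et al., 2025).

Much less is known about Q-learning, although it is a standard baseline in multi-agent learning and in studies of algorithmic pricing (Calvano et al., 2020). Arslantas et al. (2024) ask how much a sophisticated opponent can gain against a softmax Q-learner. They formulate a dynamic program whose state is the vector of Q-values and solve it on a grid. The grid is exponential in the number of actions, and the method gives no formula for the gain.

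The no-regret theory does not answer this question, because a Q-learner updates different actions at different rates. An estimate that is too low leads to few further trials and therefore persists. This is the hot stove effect (Denrell & March, 2001), which makes a softmax learner act as if it were risk averse (Denrell, 2007). The usual replicator model of Q-learning omits this asymmetry (Tuyls et al., 2003), and Leslie and Collins (2005) remove it by dividing each update by the choice probability. The unmodified algorithm can behave very differently (Goll et al., 2025).

In this paper, I answer the question of Arslantas et al. for one learner and one opponent in the low-temperature limit. The opponent's optimal payoff is given by a small linear program, with one constraint for each action of the learner. The constraint depends on how the step size compares with the temperature, and I identify it in each of three regimes. I also prove a guarantee for the learner that holds for all parameter values. It shows that a Q-learner with a small step size approximately secures its mixed maximin value against any opponent, even though its regret can be linear.

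## 2. Illustration

A learner with $m\ge2$ actions repeatedly meets an opponent with finitely many actions. If they choose $i$ and $j$, the learner receives $A_{ij}\in[0,1]$ and the opponent receives $B_{ij}\in[0,1]$.

The learner holds a belief, or Q-value, $x_{t,i}$ about each action. All beliefs start at $c\in[0,1]$. In round $t=0,1,\dots$ it chooses $I_t=i$ with probability
$$p_{t,i}=e^{\beta x_{t,i}}/Z_t,\qquad Z_t=\sum_k e^{\beta x_{t,k}}.$$
The opponent simultaneously chooses $J_t$. Only the belief about the chosen action changes:
$$x_{t+1,i}=x_{t,i}+\alpha\,\mathbf 1\{I_t=i\}\,(A_{iJ_t}-x_{t,i}).\tag{1}$$
Here $\alpha\in(0,1)$ is the step size and $1/\beta>0$ is the temperature. The opponent knows the game and the algorithm, and it observes past actions. Its optimal payoff over $T$ rounds is
$$U=\sup\ \frac1T\,E\sum_{t<T}B_{I_tJ_t},$$
where the supremum is over all history-dependent strategies.

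Suppose, for example, that the learner is a worker and the opponent is an employer. The worker's payoff is listed first.

| | Monitor | Do not monitor |
|---|---|---|
| Work | 1/2, 1/2 | 3/4, 1 |
| Shirk | 0, 0 | 1, 1/2 |

A worker who has no regret relative to always shirking must be monitored in at least a third of the rounds in which it works. Against any no-regret learner, the employer therefore earns at most $5/6$ in the long run.

Against a Q-learner with a low temperature and a small step size, the employer earns almost $1$. It monitors for a short initial period and then stops. The worker goes on working, although shirking would now pay more in every round.

## 3. Intuition

Suppose the worker starts with $c=1$. Under monitoring both actions disappoint, and both beliefs fall together towards $1/2$. The belief about shirking never approaches the true payoff of $0$, because shirking is hardly tried once its belief is slightly below $1/2$. When monitoring ends, the belief about working rises to $3/4$. Shirking then has probability about $e^{-\beta/4}$, so the belief about it stays near $1/2$. In effect the worker compares its current payoff with a remembered payoff of $1/2$, and the employer needs only to pay more than that.

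One identity makes this argument general. Write
$$\lambda=\alpha\beta,\qquad \xi_{t,k}=e^{-\beta x_{t,k}},\qquad y_t=1/Z_t.$$
Then $p_{t,k}\,\xi_{t,k}=y_t$ for every action $k$. Let $\mathcal F_t$ be the history before round $t$, and let $q_t$ be the conditional distribution of $J_t$. By (1),
$$E[\xi_{t+1,k}-\xi_{t,k}\mid\mathcal F_t]=y_t\sum_j q_{t,j}\big(e^{\lambda(x_{t,k}-A_{kj})}-1\big).\tag{2}$$

In these coordinates the unequal sampling rates cancel, and all actions are updated with a common weight $y_t$. This weight is exponentially larger in rounds in which all beliefs are low. When $\lambda$ is small, the learner thus best responds to the opponent's behavior during the worst period it has experienced. Better periods receive almost no weight.

## 4. General Theorem about Exploitation

We fix the game and $c$, and consider any sequence of parameters with
$$\alpha\to0,\qquad\beta\to\infty,\qquad\alpha T\to\infty,\qquad \ln(\alpha T)/\beta\to0.\tag{3}$$
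The horizon is long compared with the learner's memory $1/\alpha$, but the ratio is not exponential in $\beta$. At low temperatures this upper limit is generous. With $\beta=100$, as in the experiments of Arslantas et al., an action believed to be worse by $1/4$ is tried less than once in $10^{10}$ rounds.

For a vector $r$ of *reservation payoffs*, define
$$F(r)=\max\{(Bq)_i:\ 1\le i\le m,\ q\text{ a mixed action},\ (Aq)_i\ge r_i\}.$$
This is what the opponent would earn if it could dictate the learner's action $i$ but had to pay at least $r_i$ on average. For a scalar $r$, all reservation payoffs equal $r$.

Let $b_i$ be the lowest payoff at which $i$ is a best response:
$$b_i=\min\{(Aq)_i:\ (Aq)_i\ge(Aq)_k\text{ for all }k\},$$
with $b_i=\infty$ if $i$ is never a best response. Both $b_i$ and $F$ are computed by linear programming.

Call $A$ *regular* if no row is constant and every action that is a best response to some $q$ is the unique best response to some $q$. The second condition says that $\max_q\min_{k\ne i}[(Aq)_i-(Aq)_k]\neq0$ for each $i$. Adding a constant to row $i$ shifts this number by that constant. Hence almost every matrix with at least two columns is regular.

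**Theorem 1:** Take the limit (3) with $\alpha\beta\ln\beta\to0$. Let $r_i=\min(c,b_i)$ if $b_i<\infty$, and $r_i=\infty$ otherwise. Then i) $\limsup U\le F(r)$ in every game, and ii) $U\to F(r)$ whenever $A$ is regular.

**Proof:** See the Appendix.

The theorem includes the classical small-step limit, in which $\alpha$ goes to zero first. Its proof shows that two phases suffice. The opponent first uses a mixed action to which $i$ is a best response with a low payoff. It then switches permanently to its favorite mixed action among those that pay slightly more than $r_i$.

If $i$ is a best response to $q$, then $(Aq)_i\ge r_i$. Thus $F(r)$ is at least the Stackelberg payoff. The initial belief also matters. When $c=0$ and $A$ is regular, the opponent obtains the largest entry of $B$ in any row that is not strictly dominated for the learner.

## 5. What the Learner Secures

There is a limit to exploitation that does not rely on asymptotics. Let
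$$v=\max_\pi\min_j\sum_i\pi_iA_{ij},\qquad w=\max_i\min_jA_{ij}$$
be the learner's mixed and pure maximin values. They satisfy $w\le v\le b_i$. Define also
$$v_\lambda=\max_\pi\min_j\Big(-\frac1\lambda\ln\sum_i\pi_ie^{-\lambda A_{ij}}\Big).$$
This is the maximin value of a player with constant absolute risk aversion $\lambda$. A pure $\pi$ gives $v_\lambda\ge w$, Hoeffding's lemma gives $v_\lambda\ge v-\lambda/8$, and Jensen's inequality gives $v_\lambda\le v$.

**Theorem 2:** Let $\alpha\in(0,1)$, $\beta>0$ and $c\in[0,1]$ be arbitrary, and let $\lambda=\alpha\beta$. Against every strategy of the opponent, i)
$$\liminf_{T\to\infty}\frac1T\,E\sum_{t<T}A_{I_tJ_t}\ \ge\ v_\lambda-\frac{\ln m}{\beta},$$
and ii) for every $T$ and every action $i$, with $u=\min(c,v_\lambda)$,
$$\frac1T\,E\sum_{t<T}\mathbf 1\{I_t=i\}(A_{iJ_t}-u)\ \ge\ -\frac1\beta\Big(1+\frac1{\alpha T}\Big)-\frac1{\alpha T}.$$

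**Proof:** See the Appendix.

In a zero-sum game, complete knowledge of the algorithm is therefore worth at most $\alpha\beta/8+(\ln m)/\beta$ per round in the long run. Beggs (2005) obtained a maximin guarantee for the cumulative reinforcement rule of Erev and Roth. Theorem 2 gives one for Q-learning, and it applies to each action separately.

## 6. Larger Step Sizes

With a larger step size, the randomness in the learner's choices becomes useful to the opponent in two ways.

First, when all beliefs are close, the learner may by chance choose the same action many times in a row. If that action is rewarded, it gains a lasting lead, even if it is dominated. Such lock-in is familiar from policy gradient methods (Chung et al., 2021). The opponent can arrange repeated opportunities for it.

Second, when $\alpha\beta$ is large, a single update typically breaks a tie between beliefs. The opponent can then predict the learner's choices and push all beliefs down to $w$. This is the level associated with purely greedy learners (Sarin & Vahid, 1999).

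**Theorem 3:** Take the limit (3). Suppose that $c>v$ and that no row of $A$ has $v$ or $w$ as its largest entry. Then i) $U\to F(v)$ whenever $\alpha\beta\to0$ and $\alpha\beta\ln\beta\to\infty$, ii) $U\to F(w)$ whenever $\alpha\beta\to\infty$, and iii) all limit points of $U$ lie in $[F(v),F(v_{\lambda_0})]$ whenever $\alpha\beta\to\lambda_0\in(0,\infty)$. In ii) it suffices that $c>w$.

**Proof:** See the Appendix.

The regimes differ already in $2\times2$ games. The table gives the limit of $U$ for $c=1$. The prisoner's dilemma has rows $(3/4,0)$ and $(1,1/4)$, with $B=A^{\top}$. In matching pennies, $A$ is the identity matrix and $B_{ij}=1-A_{ij}$.

| | Stackelberg payoff | $\alpha\beta\ll 1/\ln\beta$ | $1/\ln\beta\ll\alpha\beta\ll1$ | $\alpha\beta\gg1$ |
|---|---|---|---|---|
| Reservation payoff | | $b_i$ | $v$ | $w$ |
| Monitoring | 5/6 | 1 | 1 | 1 |
| Prisoner's dilemma | 1/4 | 1/4 | 11/12 | 11/12 |
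| Matching pennies | 1/2 | 1/2 | 1/2 | 1 |

Theorems 1 and 3 also hold for the normalized discounted payoff used by Arslantas et al., with discount factor $\gamma$ and $T=1/(1-\gamma)$. This payoff is a mixture of finite-horizon averages, and the limiting weight on horizons outside $[\varepsilon T,T/\varepsilon]$ vanishes as $\varepsilon\to0$. The upper bounds hold along every sequence satisfying (3), and hence uniformly on this range. The strategies constructed for horizon $T/\varepsilon$ yield the target outcome in all but $o(T)$ rounds in expectation, which gives the lower bounds.

## 7. Implications for Understanding Q-Learning

Against a sophisticated opponent, a low-temperature Q-learner behaves like an agent with an aspiration level. It keeps an action as long as that action pays enough, whatever the alternatives would pay. With small steps and optimistic initial beliefs, this protects the learner in a zero-sum game. In other games it allows the opponent to take the surplus above the reservation payoff. The size of that surplus depends on the product $\alpha\beta$, which is lost when the algorithm is replaced by its small-step differential equation.

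Some cases remain open. The theorems do not give the exact limit on the boundaries between regimes, where $\alpha\beta\ln\beta$ or $\alpha\beta$ tends to a positive constant. Nor do they give it for pessimistic initial beliefs combined with larger steps, or for horizons exponential in $\beta$. Theorem 2 still applies in all of these cases.

## Appendix

Beliefs always lie in $[0,1]$. Summing (1) gives
$$\Big|\sum_{t<T}\mathbf 1\{I_t=i\}(A_{iJ_t}-x_{t,i})\Big|=\frac{|x_{T,i}-c|}{\alpha}\le\frac1\alpha.\tag{4}$$

Let $\mu_{ij}$ be the expected fraction of the first $T$ rounds in which $(i,j)$ is played, and let $\mu_i=\sum_j\mu_{ij}$. To prove $\limsup U\le F(r)$, it suffices to show that every limit point of $\mu$, under any sequence of strategies, satisfies
$$\sum_j\mu_{ij}A_{ij}\ge r_i\mu_i\quad\text{whenever }\mu_i>0.\tag{5}$$
Indeed, $\sum_{i,j}\mu_{ij}B_{ij}$ is then an average of values that are feasible in the definition of $F(r)$.

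Constants in $O(\cdot)$ may depend on the game and on quantities fixed before the limit is taken. Inequalities that use the limit are asserted sufficiently far along the sequence.

**Proof of Theorem 1:** Here $\lambda\to0$, so we may assume $\lambda\le1/3$. Define
$$S_t=e^{-\beta c}+\lambda\sum_{s<t}y_s,\qquad \ell_t=-\frac{\ln S_t}{\beta},\qquad G_{t,k}=S_0+\lambda\sum_{s<t}y_s\big(\ell_t-(Aq_s)_k\big).$$
Note that $S_{t+1}$ is $\mathcal F_t$-measurable and that $\ell_t$ decreases from $\ell_0=c$. Because $y_s\le1$, we have $S_T\le1+\beta\alpha T=e^{o(\beta)}$. Hence, deterministically, $\ell_T\ge-1$ and $\ln(S_T/S_0)\le2\beta$.

Fix $\eta\in(0,1/12]$. Call action $k$ *established* at time $t$ if $\xi_{t,k}\le\eta S_t$. We first prove two lemmas.

**Lemma 1:** There is an event $\mathcal E$ with $\Pr(\mathcal E)\to1$ on which, for all $t\le T$ and all $k$,
$$\xi_{t,k}\le3S_t\qquad\text{and}\qquad|\xi_{t,k}-G_{t,k}|\le2\eta S_t.$$
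Moreover, the expected number of rounds $t<T$ in which $I_t$ is not established is $o(T)$.

**Proof of Lemma 1:** Let $M_{t,k}$ be $\xi_{t,k}-\xi_{0,k}$ minus the sum over $s<t$ of the conditional means in (2). This is a martingale. Let $\zeta$ be the first time at which $|M_{t,k}|>\eta S_t$ for some $k$, and set $\mathcal E=\{\zeta>T\}$.

For $|z|\le\lambda$ we have $|e^z-1|\le2\lambda$ and $|e^z-1-z|\le\lambda^2$. For $t<\zeta$ it follows that
$$\xi_{t,k}\le S_0+2(S_t-S_0)+\eta S_t\le3S_t.$$
Since $y_t\le\xi_{t,k}$, the increment $M_{t+1,k}-M_{t,k}$ is then at most $4\lambda\xi_{t,k}\le12\lambda S_t$ in absolute value. Its conditional variance is at most
$$4\lambda^2p_{t,k}\xi_{t,k}^2=4\lambda^2y_t\xi_{t,k}\le12\lambda S_t(S_{t+1}-S_t).$$

We use Freedman's (1975) inequality. If a martingale starts at zero, has increments bounded in absolute value by $b$, and has conditional variances summing to at most $V$, then its absolute value ever reaches $z$ with probability at most $2\exp(-z^2/(2V+2bz/3))$.

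For $h\in\{2S_0,4S_0,8S_0,\dots\}$, keep only those increments of $M_{\cdot,k}$ for which $t<\zeta$ and $S_{t+1}\le h$. The resulting martingale has $b=12\lambda h$ and $V=12\lambda h^2$. If $\zeta\le T$ and $h/2<S_\zeta\le h$, then for some $k$ it exceeds $\eta h/2$ in absolute value. Only $O(\beta)$ values of $h$ can occur, so
$$\Pr(\zeta\le T)\le O(\beta)\exp\big(-\eta^2/(112\lambda)\big).$$
This tends to zero because $\lambda\ln\beta\to0$.

On $\mathcal E$, expanding the exponential in (2) gives
$$\Big|\xi_{t,k}-G_{t,k}-\lambda\sum_{s<t}y_s(x_{s,k}-\ell_t)\Big|\le(\eta+\lambda)S_t.$$
It remains to bound $\lambda\sum_{s<t}y_s(x_{s,k}-\ell_t)$. Since $\xi_{s,k}\le3S_t$, we have $x_{s,k}\ge\ell_t-(\ln3)/\beta$. The expression is therefore at least $-(\ln3)S_t/\beta$.

For the upper bound, rounds with $x_{s,k}\le\ell_t+\eta/2$ contribute at most $\eta S_t/2$. In any other round, $y_s\le\xi_{s,k}\le S_te^{-\beta\eta/2}$ and $x_{s,k}-\ell_t\le2$. These rounds contribute at most $2\beta\alpha Te^{-\beta\eta/2}S_t=o(1)S_t$. Thus $|\xi_{t,k}-G_{t,k}|\le2\eta S_t$.

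Finally, because $p_{t,k}=y_t/\xi_{t,k}$, the conditional probability that $I_t$ is not established is at most $my_t/(\eta S_t)$. For $t<\zeta$ we have $\lambda y_t/S_t\le3\lambda\le1$, and so $\lambda y_t/S_t\le2\ln(S_{t+1}/S_t)$. The expected number of such rounds is at most
$$\frac{2m}{\eta\lambda}\cdot2\beta+T\Pr(\zeta\le T)=\frac{4m}{\eta\alpha}+o(T)=o(T).\qquad\square$$

For $t\ge1$, let $\bar q_t=\sum_{s<t}y_sq_s\big/\sum_{s<t}y_s$ be the weighted average of the opponent's play.

**Lemma 2:** Suppose that $\mathcal E$ holds and that $i$ is established at time $t\le T$. Then $S_t-S_0\ge S_t/4$, and
$$(A\bar q_t)_i\ge\max_k(A\bar q_t)_k-20\eta,\qquad\big|\ell_t-\min\big(c,(A\bar q_t)_i\big)\big|\le12\eta.$$

**Proof of Lemma 2:** We have $t\ge1$, since $\xi_{0,i}=S_0$. Put $a=1-S_0/S_t$. Then
$$G_{t,k}/S_t=1-a+a\big(\ell_t-(A\bar q_t)_k\big).$$
By Lemma 1, this is at least $-2\eta$ for every $k$ and at most $3\eta$ for $k=i$. Since $\ell_t-(A\bar q_t)_i\ge-2$, we get $1-3a\le3\eta\le1/4$, so $a\ge1/4$. Comparing $k$ with $i$ gives $a[(A\bar q_t)_k-(A\bar q_t)_i]\le5\eta$, which proves the first displayed inequality.

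The upper bound for $i$ gives $\ell_t\le(A\bar q_t)_i+12\eta$, and $\ell_t\le c$ always holds. For the other direction, there is nothing to prove if $\ell_t\ge c-\eta$. Otherwise $1-a=e^{-\beta(c-\ell_t)}\le\eta$, and the lower bound for $i$ gives $\ell_t\ge(A\bar q_t)_i-12\eta$. $\square$

*Part i).* Let $b_i(\varepsilon)$ be the minimum of $(Aq)_i$ over those $q$ for which $(Aq)_i\ge\max_k(Aq)_k-\varepsilon$. By compactness, $b_i(\varepsilon)\uparrow b_i$ as $\varepsilon\downarrow0$. If $b_i=\infty$, then $b_i(\varepsilon)=\infty$ for small $\varepsilon$.

If $b_i=\infty$ and $\eta$ is small, Lemma 2 shows that $i$ is never established on $\mathcal E$. By Lemma 1, $\mu_i\to0$.

Suppose $b_i<\infty$. Whenever $i$ is established on $\mathcal E$,
$$x_{t,i}\ge\ell_t\ge\min\big(c,b_i(20\eta)\big)-12\eta.$$
By Lemma 1 and (4), every limit point of $\mu$ satisfies
$$\sum_j\mu_{ij}A_{ij}\ge\big[\min\big(c,b_i(20\eta)\big)-12\eta\big]\mu_i.$$
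Letting $\eta\to0$ gives (5).

*Part ii).* Fix an action $i$ and mixed actions $q',q''$ such that
$$g=\min_{k\ne i}\big[(Aq')_i-(Aq')_k\big]>0,\qquad d=(Aq'')_i-\min\big(c,(Aq')_i\big)>0.$$
Choose $\eta$ so small that $12\eta\le d/2$ and $20\eta+80\eta/d<g$. Let $\tau$ be the first time at which some action is established. This is a stopping time that the opponent can compute. The opponent plays $q'$ before $\tau$ and $q''$ from $\tau$ onwards.

Suppose that $\mathcal E$ holds and $\tau<T$. Since $\bar q_\tau=q'$, Lemma 2 shows that the action established at $\tau$ is $i$, and that $\ell_\tau\le(Aq'')_i-d/2$. Because $\ell_t$ is decreasing, for $\tau\le t\le T$ we have
$$-2\eta S_t\le G_{t,i}\le G_{\tau,i}-\frac d2(S_t-S_\tau)\le3\eta S_t-\frac d2(S_t-S_\tau).$$
Hence $S_t-S_\tau\le10\eta S_t/d$.

If any action is established at such a time $t$, then $S_t-S_0\ge S_t/4$. The weight of $q''$ in $\bar q_t$ is therefore
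$$\frac{S_t-S_\tau}{S_t-S_0}\le\frac{40\eta}{d}.$$
It follows that $(A\bar q_t)_i-(A\bar q_t)_k\ge g-80\eta/d>20\eta$ for all $k\ne i$. By Lemma 2, the established action must be $i$.

Lemma 1 now implies $\sum_{t<T}\Pr(t\ge\tau,\ I_t=i)=T-o(T)$. Since $I_t$ and $J_t$ are conditionally independent, $\liminf U\ge(Bq'')_i$.

It remains to choose $q'$ and $q''$. Let $(i,q)$ attain $F(r)$. By regularity, $i$ is the unique best response on a nonempty, relatively open set of mixed actions. Mixing a minimizer for $b_i$ with a point of this set gives $q'$ with $g>0$ and $(Aq')_i$ arbitrarily close to $b_i$.

Row $i$ is not constant, so the open set contains a point at which the payoff of $i$ is below $\max_jA_{ij}$. Thus $r_i\le b_i<\max_jA_{ij}$. Moving $q$ slightly towards a column that maximizes $A_{ij}$ gives $q''$ with $(Aq'')_i>r_i$. We can then choose $q'$ so that $d>0$. Letting $q''\to q$ completes the proof. $\square$

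**Proof of Theorem 2:** Let $\pi$ attain $v_\lambda$, and take any $u\le v_\lambda$. Then $\sum_k\pi_ke^{-\lambda A_{kj}}\le e^{-\lambda u}$ for all $j$. Put
$$\Psi_t=e^{\beta u}\sum_k\pi_k\xi_{t,k},\qquad z_t=e^{\beta u}y_t.$$
Since $e^{\lambda x_{t,k}}\le Z_t^\alpha$, equation (2) gives
$$E[\Psi_{t+1}-\Psi_t\mid\mathcal F_t]\le z_t\big(Z_t^\alpha e^{-\lambda u}-1\big)=z_t^{1-\alpha}-z_t\le\alpha(1-z_t).$$
The last step uses $z^{1-\alpha}\le(1-\alpha)z+\alpha$. Because $\Psi_T\ge0$, summing yields
$$\frac1T\sum_{t<T}Ez_t\le1+\frac{e^{\beta(u-c)}}{\alpha T}.\tag{6}$$
Moreover, for every action $i$,
$$E\big[\mathbf 1\{I_t=i\}\,e^{\beta(u-x_{t,i})}\mid\mathcal F_t\big]=z_t.\tag{7}$$

For i), take $u=v_\lambda$. Sum (7) over $i$, average over $t$, and apply Jensen's inequality and (6). This gives
$$\frac1T\sum_{t<T}Ex_{t,I_t}\ge v_\lambda-\frac1\beta\ln\Big(m+\frac{m\,e^{\beta(v_\lambda-c)}}{\alpha T}\Big).$$
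By (4), the left side differs from the learner's expected average payoff by at most $m/(\alpha T)$. Now let $T\to\infty$.

For ii), take $u=\min(c,v_\lambda)$. Using $\beta(u-x)\le e^{\beta(u-x)}$ in (7), and then (6), we obtain
$$\frac1T\,E\sum_{t<T}\mathbf 1\{I_t=i\}(u-x_{t,i})\le\frac1\beta\Big(1+\frac1{\alpha T}\Big).$$
Combining this with (4) gives the claim. $\square$

**Proof of Theorem 3:** Part ii) of Theorem 2 gives (5) with $r=v$, $r=w$ and $r=v_{\lambda_0}$ in the three cases. This proves the upper bounds.

We show that $\liminf U\ge F(r)$ in two situations, which together cover all cases:

(a) $r=v<c$ and $\lambda\ln\beta\to\infty$;

(b) $r=w<c$ and $\lambda\to\infty$.

In both, $T=\alpha T\beta/\lambda\le\alpha T\beta\ln\beta$, so $\ln T=o(\beta)$.

No row has largest entry $r$. Every pair that is feasible for $F(r)$ can therefore be approximated by a pair $(i,q)$ with $q$ rational and $L=(Aq)_i>r$. Fix such a pair, and fix $\delta>0$ with $r+6\delta\le\min(c,L)$. It suffices to show that $\liminf U\ge(Bq)_i$. For the analysis, we let play continue beyond round $T$.

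**Lemma 3:** There are a *punishment rule* for the opponent, constants $N,C,\kappa>0$ depending only on $m$ and $\delta$, and a function $R$ with $|R(x)-\max_kx_k|\le C\alpha$, with the following property. If $\max_kx_{t,k}\ge r+\delta$ and the rule is used for $N$ rounds, then
$$E[R(x_{t+N})-R(x_t)\mid\mathcal F_t]\le-\kappa\alpha.$$

**Proof of Lemma 3:** In situation (a), the rule is to play a mixed action $q^\circ$ with $(Aq^\circ)_k\le v$ for all $k$. It exists by the minimax theorem. Take $N=1$, $\theta=\delta/(2\alpha)$ and
$$R(x)=\frac1\theta\ln\sum_ke^{\theta x_k},$$
so that $C=2(\ln m)/\delta$. Let $\tilde p$ be the probability vector proportional to $(e^{\theta x_k})_k$. Changing $x_k$ by $\Delta$, where $|\Delta|\le\alpha$, changes $R$ by
$$\frac1\theta\ln\big(1+\tilde p_k(e^{\theta\Delta}-1)\big)\le\tilde p_k(\Delta+\theta\Delta^2).$$
The expected change is therefore at most $\alpha\sum_kp_k\tilde p_k(v+\delta/2-x_k)$. In this sum, the term of a highest belief is at most $-\delta/(2m^2)$. Any positive term has $p_k\le e^{-\beta\delta/2}$, so the positive terms total at most $e^{-\beta\delta/2}$. We can take $\kappa=\delta/(4m^2)$.

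In situation (b), in each round the opponent designates an action $k$ with the highest belief and plays a column $j$ with $A_{kj}\le w$. Let $x_{(1)}\ge x_{(2)}$ be the two highest beliefs. Take
$$R(x)=\max\big(x_{(1)}-\alpha,\ x_{(2)}\big),\qquad C=1,\qquad N=m\lceil4/\delta\rceil+1.$$
The highest belief stays above $w+\delta/2$ throughout the $N$ rounds.

If the learner chooses the designated action, its belief falls by at least $\alpha\delta/2$, and $R$ does not increase. If the learner chooses another action $k'$, the new value of $R$ is at most the old $x_{(1)}$, while the old value was at least $x_{k'}$. In either case $R$ increases by at most $x_{(1)}-x_{I}$, where $I$ is the chosen action. This quantity has conditional mean at most $(\ln m)/\beta$, because $\ln Z-\beta\sum_kp_kx_k$ is the entropy of $p$ and $\ln Z\ge\beta x_{(1)}$.

With probability at least $m^{-N}$, the learner chooses the designated action in all $N$ rounds. The highest belief then never increases, and some action is chosen more than $\lceil4/\delta\rceil$ times. When that action is last chosen, it has the highest belief and has already fallen by at least $2\alpha$. Thus the highest belief falls by at least $2\alpha$, and $R$ falls by at least $\alpha$.

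Altogether, the expected change in $R$ is at most $N(\ln m)/\beta-\alpha m^{-N}$. Since $\lambda\to\infty$, we can take $\kappa=m^{-N}/2$. $\square$

The opponent's strategy has two phases.

*Phase one.* The opponent punishes in blocks of $N$ rounds until a block ends with all beliefs at most $r+3\delta$. By Lemma 3 and optional stopping, the expected duration is $O(1/\alpha)=o(T)$.

Let $\delta'=2(\ln T)/\beta$, which tends to zero. With probability at least $1-m/T$, no action chosen in the first $T$ rounds has a belief more than $\delta'$ below the highest belief. During phase one the highest belief is at least $r+3\delta-N\alpha$. Hence, with probability tending to one, the phase ends with all beliefs in
$$\big[\,r+3\delta-\delta'-(N+1)\alpha,\ \ r+3\delta\,\big].\tag{8}$$
We condition on such an ending.

*Phase two.* Let $j_1,\dots,j_P$ be a list of columns with frequencies $q$, ordered so that $A_{ij_s}$ is nonincreasing in $s$, and extend it periodically. Put $\rho=\kappa/(2N)$.

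Whenever no trial is in progress, the opponent punishes if $p_{t,i}<\rho$ and starts a *trial* otherwise. In a trial it plays $j_1,j_2,\dots$ in order. The trial *fails* as soon as the learner chooses an action other than $i$. It *succeeds* if the learner chooses $i$ in $T$ consecutive rounds.

The opponent gives up if no trial is in progress and at least $\delta/\alpha$ rounds of phase two have passed. At the start of every punishment round and every trial, all beliefs therefore lie in $[r+\delta,r+4\delta]$. We show that the expected number of rounds spent on failed trials and on punishment is $o(1/\alpha)$.

Consider a trial first. Let $X_n$ be the belief about $i$ after $n$ consecutive choices of $i$, and let $D_n=\sum_{s\le n}(A_{ij_s}-L)$. The ordering of the list gives $0\le D_n\le P$. The sequence $Y_n=X_n-\alpha D_n$ satisfies
$$Y_n=(1-\alpha)Y_{n-1}+\alpha(L-\alpha D_{n-1}).$$
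Since $L-\alpha P\ge X_0+\delta$, it follows that
$$X_n\ge Y_n\ge X_0+\delta\big(1-(1-\alpha)^n\big)\ge X_0+\frac\delta2\min(\alpha n,1).\tag{9}$$
The other beliefs have not changed. The odds against $i$ after $n$ such choices are thus at most
$$o_n=\rho^{-1}\big(e^{-\lambda\delta n/2}+e^{-\beta\delta/2}\big).$$
Because $T^2e^{-\beta\delta/2}\to0$, there is a constant $K$ with
$$\sum_{n<T}o_n\le K(1+1/\lambda),\qquad\sum_{n<T}(n+1)o_n\le K(1+1/\lambda)^2.$$

Given the past, a trial succeeds with probability at least
$$\prod_{n<T}(1+o_n)^{-1}\ge\sigma:=e^{-K(1+1/\lambda)}.$$
The expected number of trials is therefore at most $1/\sigma$. The expected number of rounds in failed trials is at most $K(1+1/\lambda)^2/\sigma$.

Both bounds are $o(1/\alpha)$. When $\lambda\ge1$ they are bounded. When $\lambda<1$ they are $\beta^{o(1)}$, since $1/\lambda=o(\ln\beta)$, whereas $1/\alpha>\beta$.

Next consider the punishment rounds of phase two. Let
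$$W=R(x)-x_i+C\alpha\ge0.$$
By (8), $W=o(1)$ at the start of the phase. Divide each uninterrupted stretch of punishment into blocks of $N$ rounds. The last block of a stretch may be cut short, by a trial or by giving up.

To apply Lemma 3, imagine that a block that is cut short is completed. The imagined rounds change $R$ by at most $(N+2C)\alpha$. In the actual rounds $p_{t,i}<\rho$, so the expected fall in $x_i$ during a block is at most $N\rho\alpha=\kappa\alpha/2$. Given the past, the expected change in $W$ during a block is thus at most
$$-\kappa\alpha/2+(N+2C)\,\alpha\,\Pr(\text{the block is cut short}).$$

By (9), a failed trial increases $\max_kx_k-x_i$ by at most $\alpha$. It therefore increases $W$ by at most $(1+2C)\alpha$. The number of blocks that are cut short is at most the number of trials plus one.

Now sum the changes in $W$ until a successful trial starts or the opponent gives up. The sum has a bounded number of terms, and $W\ge0$, so
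$$\frac{\kappa\alpha}{2}\,E[\text{number of blocks}]\le o(1)+O(\alpha/\sigma)=o(1).$$
The expected number of punishment rounds is thus $o(1/\alpha)$, as claimed.

By Markov's inequality, the probability of giving up tends to zero. With probability tending to one, a successful trial therefore starts within $o(T)$ rounds of the beginning of play. From then until round $T$, the learner plays $i$ while the opponent cycles through a list with frequencies $q$. Hence $\liminf U\ge(Bq)_i$. $\square$
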